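# Optimal untuned Subset Simulation on linear failure regions: a logarithmic curse of dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Subset Simulation generates conditional samples by proposing a candidate without regard to failure and keeping it only if it fails. Au and Patelli showed that when each input is split into many hidden variables, the usual candidate becomes Gaussian and is described by a single parameter $\kappa$. We ask which rule for generating the candidate is best when it cannot be tuned to the level. Every reversible rule is allowed, with any hidden variables.

For $n$ standard Gaussian inputs, consider linear failure regions with probability between $p$ and $1/2$, and fix a statistic of the response. We prove that the smallest achievable worst-case integrated autocorrelation time is asymptotic to $c\min\{\ln n,\,2\ln\ln(1/p)\}$ as this minimum grows. The constant $c\in(0,1]$ is an explicit series in harmonic numbers. A rule that mostly draws $\ln\kappa$ uniformly attains the bound, and every asymptotically optimal rule has this step distribution on the logarithmic scale. Rules with independent components have a worst case that is exponentially larger. For series systems and a range of small level probabilities, the lower bound $c\ln n$ persists even when the level probability is known.

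**Keywords:** Curse of dimension, Markov chain Monte Carlo, Minimax, Rare event, Subset Simulation

## 1. Introduction

Simulation-based risk assessment requires samples from events that are seldom observed. Let $X$ be a standard Gaussian vector in $\mathbb R^n$, and let $Y$ be a scalar response determined by $X$. We write $\phi$ and $\bar\Phi$ for the one-dimensional standard Gaussian density and upper tail probability.

### 1.1. Subset Simulation

Subset Simulation [1] reaches a rare event through nested levels $F=\{Y>\beta\}$, each having conditional probability $p_0$ given the previous one. A Markov chain supplies the samples at each level. Correlation along the chain multiplies the variance of the estimated conditional probability by $1+\gamma$, where $\gamma$ is called the correlation factor.

### 1.2. Generation of conditional samples

A transition has two steps. Step I generates a candidate $X'$ by a rule reversible for the unconditional distribution. Step II accepts the candidate if it lies in $F$, and otherwise repeats the current sample.

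In the original method [1], called Algorithm I in [2], Step I is a separate Metropolis move in each coordinate. Au and Patelli [2] wrote each input as a normalized sum of hidden Gaussian variables. As their number increases, the candidate converges to that of Algorithm II:

$$X'=(1-2\kappa)X+2\sqrt{\kappa(1-\kappa)}\,G,\qquad 0<\kappa<1. \tag{1}$$

Here $G$ is an independent standard Gaussian vector, and $\kappa$ is the intrinsic parameter of the Metropolis proposal. Rule (1) was also proposed in [3], and it is the preconditioned Crank–Nicolson proposal [4].

Earlier work tunes the step size through acceptance rates [3,5], or proves dimension-free bounds for a fixed target [6]. Closest to our question are Grazzi, Livingstone and Riou-Durand [7]. They show that randomizing the step size makes the spectral gap deteriorate only polynomially under mistuning; see also [8]. Nearly log-uniform steps are known to be optimal in order for blind search on a line [9]. To our knowledge, no bound over all choices of Step I has been given.

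### 1.3. Objectives and key findings

The examples in [2] use one proposal at every level, and that paper is motivated by the impression that more variables make the method work better. It also raises the possibility of candidates whose statistics depend on the current sample. This suggests a question: **among all rules for Step I, with any hidden variables, which one serves all levels best, and does dimension help it?**

We answer this for linear responses $Y=u\cdot X$, with an unknown unit vector $u$ and an unknown level $\beta\in[0,b]$. The case $b=\infty$ is included. Put

$$M=\min(n,b^4),\qquad L=\ln M,\qquad \kappa_0=\frac1{L\sqrt M},\qquad \varepsilon=L^{-1/2}.$$

As $M\to\infty$, the best worst-case correlation time is asymptotic to an explicit constant times $L$. It is attained by the following algorithm.

**Algorithm III (optimal untuned algorithm, $L>1$)**

*Step I. Generate $X'$.*

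- (a) With probability $1-\varepsilon$, draw $\ln\kappa$ uniformly from $[\ln\kappa_0,0]$ and apply (1).
- (b) Otherwise, draw $\kappa\in(0,1)$ from the density
$$\pi(\kappa\mid X)=\frac{1+S(X)}{(1+\kappa S(X))^2},\qquad S(x)=\max(|x|^2-n,\sqrt n).$$
Generate $\xi$ by (1). Set $X'=\xi$ with probability $\min\{1,\pi(\kappa\mid\xi)/\pi(\kappa\mid X)\}$, and set $X'=X$ otherwise.

*Step II. Check failure.* Move to $X'$ if $X'\in F$. Otherwise stay at $X$.

The correction in (b) is the usual one for a state-dependent tuning parameter [10].

The role of dimension has a simple explanation. Level $\beta$ calls for $\kappa$ of order $\beta^{-2}$. It also raises $|X|^2$ by about $\beta^2$, against fluctuations of order $\sqrt n$. Above $n^{1/4}$ the sample therefore reveals its own level, and branch (b) uses this information. Below $n^{1/4}$ it does not, and the scales must share the available transitions.

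Section 2 formulates the problem, Section 3 states the results, and Section 4 illustrates them. The derivations are in Section 5 and the appendices.

## 2. Generators with hidden variables

A *generator* consists of a probability space of hidden states $Z$, a measurable map $Z\mapsto X$ with standard Gaussian law, and a Markov kernel reversible for the law of $Z$. We write $(Z,Z')$ and $(X,X')$ for one stationary, unconditional transition. Adding Step II gives a chain reversible for the law of $Z$ given $F$.

Algorithms I–III are generators, and so is Algorithm I applied to any number of hidden variables. Schemes that adapt to past failure checks, or that make several checks in one transition, are outside this definition.

Suppose $Y$ has a continuous distribution. Define the *depth* of a value $y>\beta$ by

$$t(y)=-\ln P(Y>y\mid F).$$

Given $F$, the variable $T=t(Y)$ is standard exponential. Fix a statistic $g\in L^2(e^{-t}dt)$ with mean zero and variance one. Its correlation time along the stationary conditional chain is

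$$\tau=\lim_{N_s\to\infty}\frac1{N_s}\operatorname{var}\sum_{k=1}^{N_s}g(T_k)\in[0,\infty].$$

When $g$ is the standardized indicator of the next level, $\tau$ is the long-chain value of $1+\gamma$.

The spectral theorem gives the standard variational formula for reversible chains (cf. [11]):

$$\tau+1=2\sup_{f\in L^2}\big\{2E[f(Z)g(T)\mid F]-\mathcal E(f)\big\}=2\sup_{f\in L^2}\frac{E[f(Z)g(T)\mid F]^2}{\mathcal E(f)}, \tag{2}$$

where $0/0=0$ and

$$\mathcal E(f)=\frac{E[(f(Z')-f(Z))^2;\ X\in F,\ X'\in F]}{2P(F)}.$$

We seek

$$\tau^*(n,b)=\inf_{\text{generators}}\ \sup_{|u|=1,\ 0\le\beta\le b,\ \beta<\infty}\tau,\qquad Y=u\cdot X.$$

A generator in dimension $n+1$ is a generator in dimension $n$ with one more hidden variable. Thus $\tau^*$ is nondecreasing in $n$, and it remains to determine whether it grows.

## 3. Optimal correlation time

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(e^{-t}dt)$, and let $\ell_k$ be the orthonormal Laguerre polynomials. Define

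$$c(g)=\sum_{k\ge1}\frac{\langle g,\ell_k\rangle^2}{H_k}\in(0,1],\qquad H_k=1+\frac12+\dots+\frac1k.$$

**Theorem 1.** *Fix $g$. Along any sequence $(n,b)$ with $M\to\infty$,*

$$\tau^*(n,b)=(c(g)+o(1))\,L. \tag{3}$$

*Algorithm III, which does not depend on $g$, attains this value.*

If $p=\bar\Phi(b)$ is the smallest level probability, then $L=\min\{\ln n,2\ln\ln(1/p)\}+O(1)$. In particular,

$$\tau^*(n,\infty)\sim c(g)\ln n.$$

By monotonicity, every finite dimension has a generator whose correlation time is bounded over all linear levels. No such bound is uniform in dimension.

### 3.1. Intrinsic parameter

The constant in (3) comes from an exact relation between Algorithms I and II. Let $q_\kappa(y,y')$ be the joint density of $(Y,Y')$ under (1), which is standard bivariate Gaussian with correlation $1-2\kappa$. We show that

$$\int_0^1q_\kappa(y,y')\,\frac{d\kappa}{\kappa}=\frac{\min\{\phi(y),\phi(y')\}}{|y-y'|}. \tag{4}$$

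The right side is the probability flow of the one-dimensional Metropolis rule with the improper proposal $dw/|w|$. So Algorithm II, mixed over all scales, reproduces a scale-free Algorithm I in every direction at once.

This mixing law is forced. For any generator, define the realized parameter $\hat\kappa=|X'-X|^2/(4n)$.

**Theorem 2.** *Suppose $M\to\infty$ and a sequence of generators has worst-case correlation time $(c(g)+o(1))L$ on the linear levels $0\le\beta\le b$. Then $2\ln(1/\hat\kappa)/L$ converges in distribution to the uniform law on $[0,1]$.*

### 3.2. Independent components

**Theorem 3.** *Suppose the pairs $(X_i,X_i')$, $1\le i\le n$, are independent. Put $M'=\min(n,b^2)$. If $M'$ is sufficiently large, there are $u$ and $\beta\in[0,b]$ with*

$$\tau\ge c_g\,M'/\ln M'.$$

*The constant $c_g>0$ and the required size of $M'$ depend only on $g$.*

This covers Algorithms I and II with any level-independent choice of proposals, and any number of hidden variables per input. Since $L\le2\ln M'$, the bound is exponentially larger than (3).

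### 3.3. Known level probability

For a linear response, the level probability determines $\beta$, and an analyst could use it for tuning. For series systems, knowing the probability does not remove the lower bound.

**Theorem 4.** *Suppose $p_n\ln n\to0$ and $\ln\ln(1/p_n)=o(\ln n)$. For any sequence of generators, possibly depending on $p_n$, there are responses $Y=\max_{j\le N}u_j\cdot X$, with unit vectors $u_j$, and levels of probability exactly $p_n$ at which*

$$\tau\ge(c(g)-o(1))\ln n.$$

The number $N$ of failure modes is allowed to grow with $n$.

## 4. Illustrative examples

### 4.1. Depth and next-level indicator

For $g(t)=t-1$ we have $c(g)=1$, so $\tau^*(n,\infty)\sim\ln n$.

For the standardized indicator of $t>t_0=\ln(1/p_0)$, the identity $\ell_k'=\ell_{k-1}'-\ell_{k-1}$ gives

$$c(g)=\frac{p_0}{1-p_0}\sum_{k\ge1}\frac{(\ell_k(t_0)-\ell_{k-1}(t_0))^2}{H_k}.$$

At $p_0=0.1$, the first ten terms and Parseval's identity place this between $0.71$ and $0.77$.

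### 4.2. Linear response in high dimension

Let $p=\bar\Phi(b)\to0$ with $n\ge b^4$. Under (1), the average $(Y+Y')/2$ has variance $1-\kappa$. The acceptance rate at level $b$ is therefore at most $\bar\Phi(b/\sqrt{1-\kappa})/\bar\Phi(b)$. Using a bounded $f$ in (2), together with Theorems 3 and 1, gives the following comparison.

| Step I | Worst-case correlation time |
|---|---|
| Algorithm II, $\kappa$ fixed | at least $p^{-\kappa/(1-\kappa)+o(1)}$ |
| Any independent-component rule | at least a constant times $\ln(1/p)/\ln\ln(1/p)$ |
| Algorithm III | $(2c(g)+o(1))\ln\ln(1/p)$ |

## 5. Derivation of optimal behavior

Below, $c$ and $C$ denote positive constants that may depend on $g$ and on a fixed test function, but not on the generator, dimension or level.

The hazard rate $\lambda=\phi/\bar\Phi$ is increasing. For $y>0$ it satisfies $y\le\lambda(y)\le y+\min(1,1/y)$. For a linear response, $dt=\lambda(y)\,dy$. Hence, for $\beta\le y<y'$,

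$$\lambda(y)(y'-y)\le t'-t\le(1+y')(y'-y),\qquad t'\ge(y'^2-\beta^2)/2. \tag{5}$$

Both bounds in Theorem 1 reduce to the form

$$D(\psi)=\iint_{0<t<t'}\frac{e^{-t'}}{t'-t}\,(\psi(t')-\psi(t))^2\,dt\,dt'.$$

Call $\psi$ a *test function* if it is Lipschitz, nonconstant, and constant beyond some point. Section 8 shows that

$$c(g)=\sup_{\psi\in L^2}\{2\langle\psi,g\rangle-D(\psi)\}=\sup_{\psi\text{ test}}\frac{\langle\psi,g\rangle^2}{D(\psi)}. \tag{6}$$

### 5.1. Mixture identity

Put $A=|y+y'|$, $B=|y-y'|>0$ and $v^2=(1-\kappa)/\kappa$. Then

$$q_\kappa(y,y')=\frac{e^{-(y^2+y'^2)/4}}{4\pi\sqrt{\kappa(1-\kappa)}}\exp\Big(-\frac{B^2v^2}8-\frac{A^2}{8v^2}\Big),\qquad \frac{|d\kappa|}{\kappa\sqrt{\kappa(1-\kappa)}}=2\,dv. \tag{7}$$

We use the classical integral

$$\int_0^\infty\exp\Big(-\frac{B^2v^2}8-\frac{A^2}{8v^2}\Big)dv=\frac{\sqrt{2\pi}}B\,e^{-AB/4}. \tag{8}$$

Since $AB=|y^2-y'^2|$, this proves (4). Differentiating (8) in $B$ and using $1/\kappa=1+v^2$ also gives

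$$\int_0^1q_\kappa\,\frac{d\kappa}{\kappa^2}=\Big(1+\frac4{B^2}+\frac AB\Big)\int_0^1q_\kappa\,\frac{d\kappa}\kappa. \tag{9}$$

### 5.2. Upper bound

#### 5.2.1. Reduction to the response

Let $Q_\kappa$ be the law of $(X,X')$ under (1). Off the diagonal, each branch of Algorithm III has the symmetric flow

$$\int_0^1w_\kappa(x,x')\,Q_\kappa(dx,dx')\,\frac{d\kappa}\kappa.$$

For branch (a), $w_\kappa=I(\kappa\ge\kappa_0)/\ln(1/\kappa_0)$. For branch (b), $w_\kappa=\kappa\min\{\pi(\kappa\mid x),\pi(\kappa\mid x')\}$. Thus both are reversible, and $\mathcal E=(1-\varepsilon)\mathcal E_a+\varepsilon\mathcal E_b$.

Given $f$, define $\psi$ by $\psi(T)=E[f(X)\mid Y]$ on $F$. Then $E[fg(T)\mid F]=\langle\psi,g\rangle$. Under $Q_\kappa$, the components of $(X,X')$ orthogonal to $u$ are independent of $(Y,Y')$. Consequently

$$\psi(t')-\psi(t)=E_{Q_\kappa}[f(X')-f(X)\mid y,y'].$$

The conditional Cauchy–Schwarz inequality now gives, for either branch,

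$$\mathcal E_\bullet(f)\ge\iint_{\beta<y<y'}\frac{(\psi(t')-\psi(t))^2}{\bar\Phi(\beta)}\int_0^1\frac{q_\kappa(y,y')}{E_{Q_\kappa}[1/w_\kappa\mid y,y']}\frac{d\kappa}\kappa\,dy\,dy'. \tag{10}$$

#### 5.2.2. Levels with $\beta\le M^{1/4}$

Let $D_\delta$ be the integral defining $D$, restricted to $t'-t\ge\delta(1+t')$, where $\delta\le1/3$. On this set, (5) gives

$$B\ge\frac{\delta(1+t')}{1+y'},\qquad (1+y')^2\le4(1+\beta^2)(1+t').$$

Hence $1+4/B^2+A/B\le25(1+\beta^2)/\delta^2$.

Take $\delta=L^{-1/4}$. By (9) and Markov's inequality, the values $\kappa<\kappa_0$ account for a fraction of (4) that is at most

$$25\kappa_0(1+\beta^2)/\delta^2\le50L^{-1/2}.$$

The first inequality in (5) also gives

$$\frac{\phi(y')\,dy\,dy'}{\bar\Phi(\beta)(y'-y)}=\frac{e^{-t'}dt\,dt'}{\lambda(y)(y'-y)}\ge\frac{e^{-t'}dt\,dt'}{t'-t}.$$

Substituting into (10),

$$\mathcal E(f)\ge\frac{(1-\varepsilon)(1-50L^{-1/2})}{L/2+\ln L}\,D_\delta(\psi).$$

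Section 9 shows that $\sup_\psi\{2\langle\psi,g\rangle-D_\delta(\psi)\}\to c(g)$ as $\delta\to0$. By (2), $\tau\le(c(g)+o(1))L$ uniformly over these levels.

#### 5.2.3. Levels with $\beta>M^{1/4}$

Such levels occur only if $M=n$, so $y^2\ge\sqrt n$ throughout $F$. Given $Y=y$, write $|X|^2-n=y^2+V$, where $EV^2\le2n$. Then

$$E[S\mid y]\le4y^2,\qquad E[S^{-1}\mid y]\le\frac2{y^2}+\frac{P(|V|>y^2/2)}{\sqrt n}\le\frac5{y^2}. \tag{11}$$

Consider pairs with $0<t'-t<2$, and parameters $\kappa\in[1/(4y^2),1/(2y^2)]$. By (5), $B\le2/y$ and $y'\le3y$. We also have

$$\frac1{\kappa\pi(\kappa\mid x)}\le2+\kappa S(x)+\frac1{\kappa S(x)}.$$

Applying (11) at both $y$ and $y'$ gives $E_{Q_\kappa}[1/w_\kappa\mid y,y']\le C$.

In this range $y^2\le v^2\le4y^2$ and $A\le4y$. Thus (7) gives $q_\kappa(y,y')\ge c\,y\,\phi(y')$. Since $\lambda(y)\le2y$, inequality (10) yields

$$\mathcal E_b(f)\ge c\iint_{0<t<t'<t+2}e^{-t'}(\psi(t')-\psi(t))^2\,dt\,dt'\ge c\operatorname{var}\psi.$$

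The last inequality is proved in Section 9. By (2), $\tau\le C/\varepsilon=C\sqrt L$ at all these levels. This completes the upper bound in Theorem 1.

### 5.3. A sum rule for all generators

Fix a test function $\psi$ and put

$$\Psi(z,z')=\tfrac12(\psi(z')-\psi(z))^2\,I(z>0,\ z'>0).$$

Let $u$ be uniform on the unit sphere and independent of $(X,X')$. Define

$$e(\beta)=\frac1{\bar\Phi(\beta)}\,E\,\Psi\big(\beta(u\cdot X-\beta),\ \beta(u\cdot X'-\beta)\big).$$

This is the average over $u$ of $\mathcal E(f)$ for $f=\psi(\beta(u\cdot X-\beta))$. The next lemma bounds the total of these averages over all scales.

**Lemma 5.** *Take any sequence of generators, and numbers $\beta_0<\beta_1$ and $R$ with $\beta_0\to\infty$, $R\to\infty$ and $\beta_1^4/n\to0$. Then*

$$\int_{\beta_0}^{\beta_1}e(\beta)\frac{d\beta}\beta\le\frac{D(\psi)}2\,P\Big(\frac1{R\beta_1^2}\le\hat\kappa\le\frac R{\beta_0^2}\Big)+o(1). \tag{12}$$

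*Proof.* Condition on $(X,X')=(x,x')$. Pairs with $x=x'$ contribute nothing. Put $m=n-4$ and

$$\rho^2=\frac{|x|^2}m,\quad \rho'^2=\frac{|x'|^2}m,\quad d^2=\frac{|x-x'|^2}m,\quad \eta=\beta_1^2\max(|\rho^2-1|,|\rho'^2-1|).$$

Because $\Psi$ is symmetric, we may label the pair so that $\rho\ge\rho'$.

Both $X$ and $X'$ are standard Gaussian, and $\beta_1^2/m=o(n^{-1/2})$. The chi-square moment generating function therefore shows that $\eta\to0$ in probability and that $Ee^{4\eta}\le C$ eventually. Pairs with $\rho^2$ or $\rho'^2$ outside $[1/2,2]$ have probability at most $Ce^{-cn}$. They contribute at most $Ce^{-cn}\beta_1/\bar\Phi(\beta_1)=o(1)$, and we discard them.

*Gaussian comparison.* Two orthonormal coordinates of $\sqrt m\,u$ have joint density

$$\frac{n-2}{2\pi m}\Big(1-\frac{|w|^2}m\Big)_+^{m/2}\le\frac{n-2}m\,\phi(w_1)\phi(w_2). \tag{13}$$

At the cost of a factor $1+o(1)$, we may thus replace $(u\cdot x,u\cdot x')$ by a centered Gaussian pair $(Y,Y')$. Its variances are $\rho^2$ and $\rho'^2$, and $E(Y-Y')^2=d^2$. Set

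$$W=\beta(Y-\beta),\qquad W'=\beta(Y'-\beta),\qquad J(\beta)=E\Psi(W,W')/\bar\Phi(\beta).$$

At $z>0$, the density of $W$ divided by $\bar\Phi(\beta)$ is at most

$$\frac{1+\beta^{-2}}\rho\,e^{\eta-z/\rho^2}\le3e^{\eta-z/2}. \tag{14}$$

Put $r=\beta d$ and $h=\beta^2(\rho^2-\rho'^2)$, so that $0\le h\le2\eta\beta^2/\beta_1^2$. Given $W=z$, Gaussian regression gives

$$W'=z-\frac{r^2+h}{2\rho^2}\Big(1+\frac z{\beta^2}\Big)+\sigma G,\qquad \sigma^2=r^2-\frac{(r^2+h)^2}{4\rho^2\beta^2}\le r^2, \tag{15}$$

where $G$ is a standard Gaussian scalar.

*Small and large steps.* For $r\le1$, use $\Psi\le C(W'-W)^2$. For $r>1$, the event $W'>0$ requires $z>r^2/8$ or $|G|>r/8$. Equations (14) and (15) give

$$J\le Ce^\eta(r^2+h^2)\quad(r\le1),\qquad J\le Ce^{\eta-r^2/128}\quad(r>1). \tag{16}$$

We have $d\beta/\beta=dr/r$ and $\int_{\beta_0}^{\beta_1}h^2\,d\beta/\beta\le\eta^2$. Hence

$$\Sigma:=\int_{\beta_0}^{\beta_1}J\,\frac{d\beta}\beta\le Ce^{2\eta},$$

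so $\Sigma$ is uniformly integrable over the retained pairs.

*Intermediate steps.* Choose $\eta_n\to0$ with $P(\eta\le\eta_n)\to1$, and work on this event. Fix $\delta\in(0,1)$. By (16), values of $r$ outside $[\delta,1/\delta]$ contribute at most $C(\delta^2+\eta_n^2)$ to $\Sigma$.

Inside this interval, (14), (15) and dominated convergence give, uniformly,

$$J\le J_0(r)+o(1),\qquad J_0(r)=E\Psi(T,\ T-r^2/2+rG).$$

Here $T$ is standard exponential and independent of $G$. We have used that $\Psi$ is bounded and continuous almost everywhere.

Applying (8) with $v=1/r$ gives

$$\int_0^\infty\frac1r\,\phi\Big(\frac{w+r^2/2}r\Big)\frac{dr}r=\frac{e^{-\max(w,0)}}{2|w|}.$$

It follows that $\int_0^\infty J_0(r)\,dr/r=D(\psi)/2$.

Finally, if $\hat\kappa$ lies outside the interval in (12), then eventually no $\beta\in[\beta_0,\beta_1]$ has $r\in[\delta,1/\delta]$. Take expectations, use uniform integrability, and let $\delta\to0$. ∎

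### 5.4. Lower bounds

By (5), at each fixed depth $t$ we have $\beta(y-\beta)\to t$ as $\beta\to\infty$. For $f=\psi(\beta(Y-\beta))$, dominated convergence therefore gives

$$E[fg(T)\mid F]\to\langle\psi,g\rangle. \tag{17}$$

#### 5.4.1. Proof of the lower bound in Theorem 1

Take $\beta_0=L$ and $\beta_1=M^{1/4}/L$. Then $\beta_1\le b$, $\beta_1^4/n\to0$ and $\ln(\beta_1/\beta_0)\sim L/4$. By Lemma 5, some $\beta\in[\beta_0,\beta_1]$ and some $u$ satisfy

$$\mathcal E(f)\le\frac{2D(\psi)+o(1)}L.$$

Equations (2) and (17) give

$$\tau+1\ge\Big(\frac{\langle\psi,g\rangle^2}{D(\psi)}-o(1)\Big)L.$$

Now optimize over $\psi$ using (6). ∎

#### 5.4.2. Proof of Theorem 2

Fix $0<\alpha_0<\alpha_1<1$, and take $\beta_i=M^{\alpha_i/4}$ and $R=L$. The hypothesis, (2) and (17) imply

$$e(\beta)\ge\frac{2\langle\psi,g\rangle^2-o(1)}{c(g)L}$$

uniformly on $[\beta_0,\beta_1]$. Insert this into (12) and optimize over $\psi$. We obtain

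$$\liminf P\Big(\alpha_0-\frac{2\ln L}L\le\frac{2\ln(1/\hat\kappa)}L\le\alpha_1+\frac{2\ln L}L\Big)\ge\alpha_1-\alpha_0.$$

Every open subinterval of $(0,1)$ thus has lower limiting probability at least its length. The portmanteau theorem gives the result. ∎

#### 5.4.3. Proof of Theorem 3

Fix a test function with $\langle\psi,g\rangle\ne0$, and use $f=\psi(T)$ in (2). Put $s_i^2=E(X_i'-X_i)^2$ and $s^2=n^{-1}\sum_is_i^2$. We use directions with $u_i=\pm n^{-1/2}$, for which $E(Y'-Y)^2=s^2$.

At $\beta=0$, the function $f$ is Lipschitz in $Y$, so

$$\mathcal E(f)\le Cs^2. \tag{18}$$

Next take $\beta=\sqrt{M'}$ and $\theta=\beta/\sqrt n\le1$. For either sign,

$$Ee^{\pm\theta(X_i+X_i')/2}=e^{\theta^2/2}-\tfrac12E\big(e^{\pm\theta X_i/2}-e^{\pm\theta X_i'/2}\big)^2.$$

The squares for the two signs sum to

$$8\cosh\frac{\theta(X_i+X_i')}2\,\sinh^2\frac{\theta(X_i-X_i')}4\ \ge\ \frac{\theta^2(X_i-X_i')^2}2.$$

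For at least one sign, the moment generating function is therefore at most

$$e^{\theta^2/2}-\theta^2s_i^2/8\le\exp(\theta^2/2-\theta^2s_i^2/16).$$

Give $u_i$ that sign. Independence and Markov's inequality give

$$P(Y>\beta,\ Y'>\beta)\le e^{-\beta^2}Ee^{\beta(Y+Y')/2}\le e^{-\beta^2/2-\beta^2s^2/16}.$$

Hence, at this level,

$$\mathcal E(f)\le C\sqrt{M'}\,e^{-M's^2/16}. \tag{19}$$

Use (18) if $s^2\le32\ln M'/M'$, and (19) otherwise. In both cases $\mathcal E(f)\le C\ln M'/M'$, and (2) finishes the proof. ∎

#### 5.4.4. Proof of Theorem 4

We use randomly oriented faces, as in Nazarov's construction of convex sets with large Gaussian perimeter [12]. Write $p=p_n$, and apply Lemma 5 with

$$\beta_0=\max\{\ln n,\ 2\sqrt{\ln(1/p)}\},\qquad \beta_1=n^{1/4}/\ln n.$$

Since $\ln\beta_0=o(\ln n)$, some $\beta\in[\beta_0,\beta_1]$ has $e(\beta)\le(2D(\psi)+o(1))/\ln n$. Put

$$q=\bar\Phi(\beta)\le p^2,\qquad N=\lceil(p+p^{3/2})/q\rceil.$$

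Then $Nq\sim p$. Choose $u_1,\dots,u_N$ independently and uniformly on the sphere.

Let $\omega(x)$ be the probability over $u$ that $u\cdot x>\beta$. By (13) and (14), $\omega(X)\le Ce^\eta q$ outside an event of probability $Ce^{-cn}=o(q^2)$. Thus $E\omega(X)^2\le Cq^2$. For fixed directions, define the overlap

$$\Omega=\sum_{i\ne j}\big[P(u_i\cdot X>\beta,\ u_j\cdot X>\beta)+P(u_i\cdot X>\beta,\ u_j\cdot X'>\beta)\big].$$

By Cauchy–Schwarz, its mean over the directions is at most $Cp^2$. So $\Omega\le p^{3/2}$ with probability tending to one.

Let $Y=\max_ju_j\cdot X$, and define $Y'$ likewise. Separate the case where one index attains both maxima from the case where different indices do. The quantity

$$\Gamma=E\Psi(\beta(Y-\beta),\ \beta(Y'-\beta))$$

then has mean over the directions at most

$$Nq\,e(\beta)+Cp^2\le p\,\frac{2D(\psi)+o(1)}{\ln n}.$$

Since $\Gamma\ge0$, we can fix directions for which $\Omega\le p^{3/2}$ and $\Gamma$ obeys the same asymptotic bound.

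Bonferroni's inequality gives

$$N\bar\Phi(y)-p^{3/2}\le P(Y>y)\le N\bar\Phi(y),\qquad y\ge\beta.$$

In particular $P(Y>\beta)\ge p$. As $Y$ has a continuous distribution, there is a level $F=\{Y>\beta'\}$ with $\beta'\ge\beta$ and $P(F)=p$.

At a fixed depth $t$ in this level, the same inequalities give $\bar\Phi(y)/q\to e^{-t}$, and hence $\beta(y-\beta)\to t$. So (17) holds for $f=\psi(\beta(Y-\beta))$, while $\mathcal E(f)\le\Gamma/p$. Conclude as in Section 5.4.1. ∎

## 6. Conclusions

On linear failure regions, the best untuned reversible Step I has worst-case correlation time asymptotic to $c(g)\ln\min(n,b^4)$. Hidden variables cannot improve this value. Additional dimensions increase it because they conceal the level. The optimal rule spreads the intrinsic parameter of [2] over a logarithmic range and shares one value among all coordinates. Rules with independent components pay an exponentially larger price.

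The results concern long stationary chains at prescribed thresholds. The error terms decay slowly, and no claim is made about the gain for short chains at moderate probabilities. The upper bound is proved only for linear responses. Methods that learn from failure checks, such as the adaptive scheme of [3], are not subject to the lower bounds.

## 8. Appendix. Spectrum of $D$

This appendix proves (6). For a polynomial $P$, define

$$\mathcal AP(t)=\int_0^t\frac{P(t)-P(t')}{t-t'}\,dt'-\int_0^\infty\frac{P(t+w)-P(t)}w\,e^{-w}\,dw.$$

Up to sign, this is the reservoir operator of the heat conduction model in [13, Eq. (2.5), with $s=1/2$ and $\lambda_L=1$]. Its reversibility and its connection with harmonic numbers appear there. We include the short calculation that we need.

With absolute values inside, the integrals grow only polynomially in $t$. Fubini's theorem therefore gives $D(\psi,P)=\langle\psi,\mathcal AP\rangle$ for every $\psi\in L^2$, where $D(\cdot,\cdot)$ is the associated bilinear form. In particular, $\mathcal A$ is symmetric on polynomials. Since $\mathcal At^k$ equals $H_kt^k$ plus terms of lower degree, it follows that $\mathcal A\ell_k=H_k\ell_k$.

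Apply $D(\psi)\ge2D(\psi,P)-D(P)$ to the partial sums $P$ of the Laguerre series of $\psi$. This gives

$$D(\psi)\ge\sum_{k\ge1}H_k\langle\psi,\ell_k\rangle^2.$$

Both suprema in (6) are thus at most $c(g)$.

The polynomials $P=\sum_{1\le k\le K}\langle g,\ell_k\rangle\ell_k/H_k$ approach this value as $K\to\infty$. Their truncations $P(\min(t,R))$ are test functions for large $R$. They converge to $P$ in $L^2$, and their values of $D$ converge by dominated convergence, because their increments are bounded by $\int_t^{t'}|P'|$. This proves (6).

## 9. Appendix. Bounds for restricted forms

All variances and norms of $\psi$ are taken with respect to $e^{-t}dt$.

### 9.1. Short steps

Let $U_k$, $k\ge0$, be independent and uniform on $[k,k+1]$. Put

$$d_k=E(\psi(U_{k+1})-\psi(U_k))^2,\qquad \mu=E\psi(U_0).$$

Since $\operatorname{var}\psi(U_0)\le d_0$, the triangle inequality gives

$$\big(E(\psi(U_k)-\mu)^2\big)^{1/2}\le\sqrt{d_0}+\sum_{j<k}\sqrt{d_j}.$$

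Multiply by $e^{-k/2}$ and apply Young's convolution inequality. Then

$$\operatorname{var}\psi\le C\sum_ke^{-k}d_k\le C\iint_{0<t<t'<t+2}e^{-t'}(\psi(t')-\psi(t))^2\,dt\,dt',$$

as used in Section 5.2.3.

### 9.2. Long steps

We first show that

$$\operatorname{var}\psi\le C\,D_{1/3}(\psi). \tag{20}$$

The domain of $D_{1/3}$ contains $\{t'\ge8,\ t\le t'/2\}$, and its weight there is at least $e^{-t'}/t'$. Subtract a constant so that $\int_{16}^{17}\psi\,dt=0$. Jensen's inequality gives

$$\int_0^8\psi^2e^{-t}dt\le17e^{17}D_{1/3}(\psi).$$

For $t'\ge8$,

$$\psi(t')^2\le\frac4{t'}\int_0^{t'/2}\big[(\psi(t')-\psi(t))^2+\psi(t)^2\big]dt.$$

Multiplying by $e^{-t'}$ and integrating gives

$$\int_8^\infty\psi^2e^{-t}dt\le4D_{1/3}(\psi)+\tfrac12\|\psi\|^2.$$

Adding the two bounds proves (20).

Now let $c_\delta=\sup_{\psi\in L^2}\{2\langle\psi,g\rangle-D_\delta(\psi)\}$, for $\delta\le1/3$. By (6) and (20), $c(g)\le c_\delta\le C$. Choose a mean-zero $\psi_\delta$ whose objective value is at least $\max(0,c_\delta-\delta)$. Then $D_\delta(\psi_\delta)\le2\|\psi_\delta\|$, so (20) bounds $\|\psi_\delta\|$ uniformly.

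Any sequence $\delta\to0$ therefore has a subsequence along which $\psi_\delta$ converges weakly to some $\psi$. For fixed $\delta'$, the form $D_{\delta'}$ is convex, and it is lower semicontinuous by Fatou's lemma. It is thus weakly lower semicontinuous. Since $D_\delta\ge D_{\delta'}$ for $\delta<\delta'$, along the subsequence

$$\limsup c_\delta\le2\langle\psi,g\rangle-D_{\delta'}(\psi).$$

Let $\delta'\to0$. By monotone convergence and (6), the limit of the right side is at most $c(g)$. Hence $c_\delta\to c(g)$, as used in Section 5.2.2.
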